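\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Gaussian universality of optimal tests and label estimators\\
for the two-groups stochastic block model with diverging degree}
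\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-groups stochastic block model with diverging degree and bounded signal-to-noise ratio has the same asymptotic mutual information as rank-one matrix estimation in Gaussian noise. We prove that the two models also have the same optimal decisions. After a vanishing change of the signal-to-noise ratio, every test about the labels in one model can be imitated in the other, uniformly over the labels. The optimal value of every continuous score of the confusion matrix is the same, for every prior and in the minimax sense. These statements follow from a comparison between weak discrete observations and Gaussian ones that holds for an arbitrary finite parameter set. We also obtain the limit law of the likelihood ratio for all signal-to-noise ratios below the information theoretic threshold. Some restriction on the decision problem is necessary: for equal groups, vanishing edge density and small signal-to-noise ratio, the Le Cam distance between the two models tends to one.
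\end{abstract}

\section{Introduction}

In the stochastic block model (SBM) each node of a random graph carries a hidden label, and the probability of an edge depends on the labels of its endpoints. It is the standard model for community detection; see \cite{Abbe} for a review. When the average degree $d$ diverges at a fixed signal-to-noise ratio (SNR), a single edge says little about the labels. One then expects that the graph can be replaced by a low-rank matrix observed in Gaussian noise \cite{LKZ}.

This replacement has been justified for the \emph{mutual information}. Deshpande, Abbe and Montanari \cite{DAM} used Lindeberg's method for two equal groups, and the argument was extended in \cite{KXZ,LM,RMV,GKKZ}. Barbier, Chan and Macris \cite{BCM} avoided the replacement by interpolating on the graph itself, and reached the Gaussian formula for two groups of any sizes. These results concern the leading order of a quantity of size $n$. The Lindeberg error, for example, is of order $n/\sqrt d$. Such accuracy determines the quantities obtained by differentiating the free energy. It does not determine the power of a test, or the probability of guessing one given function of the labels, since these involve a bounded number of bits.

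In this paper we ask \emph{for which statistical questions} the replacement is correct. We show that it is correct for all decision problems with a moderate number of possible answers, with no assumption on the prior or on the bounded loss, provided that the SNR may change by a factor $1+o(1)$. This includes all tests between composite hypotheses on the labels. By sampling, it extends to all continuous scores of an estimated partition.

The underlying comparison is not specific to graphs. Its simplest form concerns independent Poisson counts whose means stay within a factor $1\pm\alpha$ of reference values. For problems with $k$ answers, these counts and their Gaussian approximation can replace each other with error $16\alpha\ln(ek)/\eps$, at the price of a factor $e^{\eps}$ in the SNR. The bound does not involve the number of counts, the parameter set or the total amount of information.

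The proof replaces the observations one at a time, as Lindeberg's method does. We apply this to a convex function of the posterior for which the error of each step is a small \emph{fraction of what that step gains}. The errors are then absorbed by the SNR and do not accumulate.

Two questions remain open. For equal groups, our comparison allows answers of $o(\sqrt d)$ bits, while our counterexample needs somewhat more than $d\ln(n/d)$ bits. We do not locate the threshold between these scales. Also, the imitating procedures are obtained by duality, and we do not claim that they are computationally efficient.

\section{Setting and results: the SBM and its Gaussian counterpart}

We use the parametrization of \cite{BCM}. Fix $r\in(0,1/2]$ and let $\cX=\{\sqrt{(1-r)/r},-\sqrt{r/(1-r)}\}$. The labels form a vector $x\in\cX^n$. The SBM $\cG(\lambda)$ and the Gaussian model $\cW(\lambda)$ consist of the independent observations
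\[
G_{ij}\sim{\rm Bernoulli}(p+\Delta x_ix_j),\qquad Y_{ij}=\sqrt{\lambda/n}\,x_ix_j+Z_{ij},\qquad i<j,
\]
respectively. Here $Z_{ij}\sim N(0,1)$ and $\lambda=n\Delta^2/(p(1-p))$. The sign of $\Delta$ is arbitrary but fixed. Put $d=np(1-p)$. In asymptotic statements $p=p_n$, $\lambda=\lambda_n$, and we assume
\begin{itemize}
\item[(h1)] (Diverging degree) $d\to\infty$.
\item[(h2)] (Finite SNR) $\lambda_n\to\lambda\in(0,\infty)$.
\end{itemize}

An \emph{experiment} $\cE$ is a family of laws indexed by a finite parameter set $\Theta$. We write $\cE\otimes\cF$ when two experiments are observed independently with the same parameter. A \emph{decision problem} consists of a prior $\pi$ on $\Theta$, a finite set $\cA$ of answers and a gain $g:\Theta\times\cA\to[0,1]$. Its value $\val(\cE)$ is the largest expected gain of a procedure based on $\cE$. For $k\ge1$ we say that the problem has \emph{size at most $k$} if
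\[
\sum_{a\in\cA}g(x,a)\le k\qquad\text{for all }x\in\Theta .
\]
A problem with $k$ answers has size at most $k$. Exact recovery of a function of $x$ has size $1$, however many values that function takes. Define
\[
\delta_k(\cE,\cF)=\sup\{\val(\cF)-\val(\cE):\ \text{problems of size at most }k\}.
\]
If $\delta_k(\cE,\cF)<\delta$, then every procedure for $\cF$ with at most $k$ outputs can be imitated by a procedure for $\cE$: the two output laws are within $\delta$ in total variation \emph{for every} $x$ (Appendix \ref{app}). With no restriction on the size, the supremum is Le Cam's deficiency \cite{LeCam,Torgersen}.

\begin{theorem}[Two-groups SBM]\label{thm:sbm}
Let $\lambda$ range over a compact subset of $(0,\infty)$. There is a constant $C$, depending only on this set and on $r$, such that for all $n$, $p$, $k\ge1$ and $\eps\in(0,1]$,
\begin{align}
\delta_k\big(\cW(e^{\eps}\lambda),\cG(\lambda)\big)&\le \frac C\eps\,\frac{\ln(ek)}{\sqrt d},\label{eq:up}\\
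\delta_k\big(\cG(\lambda),\cW(e^{-\eps}\lambda)\big)&\le \frac C\eps\Big(\frac{\ln(ek)}{\sqrt d}+\mathbf 1_{\{r\neq1/2\}}\frac{\sqrt k}{n^{1/32}}\Big).\label{eq:down}
\end{align}
In particular both sides tend to zero for some $\eps_n\to0$ if $\ln(ek)=o(\sqrt d)$ and, for unequal groups, $k=o(n^{1/16})$.
\end{theorem}

An estimator $\hat x\in\{1,\dots,q\}^n$ of the whole partition has exponentially many possible values. Its quality is usually measured by a function $F$ of the confusion matrix
\[
T_{bc}(\hat x,x)=\tfrac1n\,\#\{i:\hat x_i=b,\ x_i=c\}.
\]
An example is the fraction of correct labels after the best relabeling. Let $\val^F$ be the maximum of $\E F(T(\hat x,X))$ over estimators.

\begin{corollary}[Label estimation]\label{cor:labels}
Assume (h1), (h2). Fix $q$ and a continuous function $F$. There is a sequence $\eps_n\to0$ such that, uniformly over all priors on $\cX^n$,
\[
\val^F\big(\cW(e^{-\eps_n}\lambda_n)\big)-o(1)\le\val^F\big(\cG(\lambda_n)\big)\le\val^F\big(\cW(e^{\eps_n}\lambda_n)\big)+o(1).
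\]
The same inequalities hold for the best worst-case expected score over any subset of $\cX^n$.
\end{corollary}

Our next result concerns i.i.d.\ labels with the law $P_r$ that gives mass $r$ to the positive letter. With $X\sim P_r$ and $Z\sim N(0,1)$, the potential of \cite{LM,BCM} and the information theoretic threshold are
\[
\Psi(u,\lambda)=\frac\lambda4+\frac{u^2}{4\lambda}-\E\ln\sum_{x\in\cX}P_r(x)e^{\sqrt uZx+uXx-ux^2/2},\qquad
\lambda_c=\sup\Big\{\lambda:\min_{u\ge0}\Psi(u,\lambda)=\frac\lambda4\Big\}.
\]
One has $\lambda_c\le1$, with strict inequality for sufficiently unequal groups \cite{LM}. Let $\Lambda_n$ be the likelihood ratio of this SBM with respect to the Erd\H os--R\'enyi graph of density $p$.

\begin{corollary}[Detection]\label{cor:det}
Assume (h1), (h2). If $\lambda<\lambda_c$, then under the Erd\H os--R\'enyi law
\[
\ln\Lambda_n\Longrightarrow N(-\sigma^2/2,\sigma^2),\qquad \sigma^2=\sum_{j\ge3}\frac{\lambda^j}{2j}.
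\]
Hence the two laws are mutually contiguous, and the smallest sum of the two error probabilities tends to $2\,\mathbb P(Z>\sigma/2)$. If $\lambda>\lambda_c$, this sum tends to zero.
\end{corollary}

We now state the general comparisons. In both of them $\Theta$ is any finite set and $\ell$ ranges over $\{1,\dots,N\}$.

\begin{theorem}[Poisson observations]\label{thm:poi}
Let $\mu_\ell>0$ and $f_\ell:\Theta\to[-\alpha,\alpha]$, where $0<\alpha\le1/2$. Let $\cP$ consist of independent Poisson counts with means $\mu_\ell(1+f_\ell(x))$. Let $\cN(\tau)$ consist of independent variables with laws $N(\sqrt{\tau\mu_\ell}f_\ell(x),1)$. For all $\eps>0$ and $k\ge1$,
\[
\max\big\{\delta_k(\cN(e^\eps),\cP),\ \delta_k(\cP,\cN(e^{-\eps}))\big\}\le\frac{16\,\alpha\ln(ek)}{\eps}.
\]
\end{theorem}

\begin{theorem}[Bernoulli observations]\label{thm:ber}
Let $0<\alpha\le1/2$, $\theta=\alpha\sqrt{p(1-p)}$ and $m_\ell:\Theta\to[-\theta,\theta]$. Let $\cB$, $\cN(\tau)$ and $\cS$ have independent coordinates with respective laws
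\[
{\rm Bernoulli}\big(p+\sqrt{p(1-p)}\,m_\ell(x)\big),\qquad N\big(\sqrt\tau\, m_\ell(x),1\big),\qquad N\big(m_\ell(x)^2/\sqrt2,1\big).
\]
There is an absolute constant $C$ such that, for $\eps\in(0,1]$ and $k\ge1$,
\[
\max\big\{\delta_k(\cN(e^\eps),\cB\otimes\cS),\ \delta_k(\cB\otimes\cS,\cN(e^{-\eps}))\big\}\le C\Big(\frac{\alpha\ln(ek)}\eps+\frac{N\theta^6}{\alpha}\Big).
\]
If each $m_\ell$ takes at most two values, the bound holds with $\cB$ in place of $\cB\otimes\cS$ and without the last term.
\end{theorem}

The last two results show that the restriction on the size and the change of SNR cannot simply be removed.

\begin{proposition}[Sharpness of Theorem \ref{thm:poi}]\label{prop:sharp}
(i) If $\alpha\to0$ and $\alpha\ln k\to\infty$, there are experiments as in Theorem \ref{thm:poi} with $\liminf\delta_k(\cN(\tau),\cP)\ge1/2$ for every fixed $\tau$.
(ii) For every small enough $\alpha$, there are such experiments with $\delta_2(\cP,\cN(e^{-\alpha/4}))\ge1/3$.
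\end{proposition}

\begin{proposition}[No full equivalence]\label{prop:no}
Let $r=1/2$, assume (h1), (h2) and $p\to0$, and fix $\lambda'<1/16$. If $\ln k/(d\ln(1/p))\to\infty$, then $\delta_k(\cW(\lambda'),\cG(\lambda_n))\to1$. In particular, for $\lambda<1/16$ the Le Cam distance between the two models tends to $1$.
\end{proposition}

\emph{Remark 1:} Suppose that the Gaussian value of a sequence of problems covered by Theorem \ref{thm:sbm} or Corollary \ref{cor:labels} converges to a function of the SNR. Then the SBM value has the same limit at every continuity point. The limit is monotone, so there are at most countably many exceptions.

\emph{Remark 2:} Theorem \ref{thm:ber} applies to signal matrices of any rank and to hypergraphs. Its two-valued case covers planted partitions with any number of groups and planted subgraphs of any shape, whenever $\alpha$ is small.

\emph{Remark 3:} The experiment $\cS$ describes what the Gaussian model adds to a simple graph. The square of a Gaussian entry is informative about the squared signal, whereas $G_{ij}^2=G_{ij}$. This is why the sum in Corollary \ref{cor:det} starts at $j=3$, while its Gaussian analogue starts at $j=2$.

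\medskip
The closest earlier tool is the \emph{less noisy} order of K\"orner and Marton \cite{KM}. It tensorizes and is characterized by $\chi^2$ forms \cite{MP}, and it was applied to block models in \cite{PW}. It compares mutual informations and quadratic risks without additive error, but it does not order error probabilities. Ordering all guessing probabilities amounts to degradation \cite{Buscemi}, which Proposition \ref{prop:no} rules out in general. Our argument works between these two orders, with the functional behind Arimoto's conditional entropy \cite{Arimoto}. Kunisky \cite{Kunisky} proved channel universality for tests of low coordinate degree. The entrywise reductions of \cite{BBH} are efficient but do not preserve the SNR. Classical asymptotic equivalence with Gaussian experiments \cite{Nussbaum} covers all decision problems, but requires smoothness of the parameter \cite{BZ}. Corollary \ref{cor:det} builds on the Gaussian theorem of El Alaoui, Krzakala and Jordan \cite{EKJ}. For equal groups with growing degree see Banerjee \cite{Banerjee}, and for bounded degree see \cite{BMNN,MSS}.

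\section{Edge by edge interpolation}

Fix a problem of size at most $k$ and a real number $M\ge2$. Write $g_a=g(\cdot,a)$ and $\nu(f)=\sum_x\nu(x)f(x)$. For a nonnegative measure $\nu$ on $\Theta$, not necessarily normalized, set
\[
\Phi(\nu)=\Big(\sum_{a\in\cA}\nu(g_a)^M\Big)^{1/M}.
\]
We describe an observation by its positive likelihood ratio $L(x)$ with respect to a reference law. Expectation under that law is denoted by $\E_*$, so that $\E_*L(x)=1$. Put $h=\max_x|\ln L(x)|$. For a difference $\rho$ of two probability measures on $\Theta$, define
\[
\chi^\pm(\rho)=\E_*\big[\rho(L)^2e^{\pm4Mh}\big].
\]
The following lemma is proved in Section \ref{sec:one}.

\begin{lemma}[Gain from one observation]\label{lem:step}
Suppose $\Phi(\nu)>0$. For $\nu(g_a)>0$ let $\nu_a=g_a\nu/\nu(g_a)$ and $w_a=\nu(g_a)^M/\Phi(\nu)^M$. Then
\[
\sum_{a,b}w_aw_b\,\chi^-(\nu_a-\nu_b)\le\frac{4}{M-1}\,\frac{\E_*\Phi(\nu L)-\Phi(\nu)}{\Phi(\nu)}\le\sum_{a,b}w_aw_b\,\chi^+(\nu_a-\nu_b).
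\]
\end{lemma}

The weights $w_a$ and the measures $\nu_a$ do not depend on the observation being added. We can therefore compare two observations without knowing anything about the posterior.

\begin{proposition}[Comparison principle]\label{prop:comp}
Let $\cE=\bigotimes_\ell\cE_\ell$ and $\cF=\bigotimes_\ell\cF_\ell$. Suppose that there are $\eta_\ell\ge0$ with $\chi^+_{\cF_\ell}(\rho)\le\chi^-_{\cE_\ell}(\rho)+\eta_\ell$ for all $\ell$ and $\rho$. Then
\[
\delta_k(\cE,\cF)\le\frac{2\ln(ek)}M+M\sum_\ell\eta_\ell .
\]
\end{proposition}

\begin{proof}
We may assume $M\ge\ln k$, since otherwise the bound exceeds $1$. For any product experiment let $\nu=\pi\prod_\ell L_\ell$ be the unnormalized posterior. Then $\val=\E_*\max_a\nu(g_a)$ and $\E_*\nu(\Theta)=1$. Put $\val_M=\E_*\Phi(\nu)$. Since $\sum_a\nu(g_a)\le k\nu(\Theta)$, H\"older's inequality gives
\begin{equation}\label{eq:smooth}
\val\le\val_M\le k^{1/M}\val^{1-1/M}\le\val+\frac{2\ln(ek)}M .
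\end{equation}
The last step uses $k^{1/M}\le1+2\ln k/M$ and $v^{1-1/M}\le v+1/M$ on $[0,1]$. In particular $\val_M\le e$.

Now pass from $\cF$ to $\cE$ by replacing one coordinate at a time. At step $\ell$, let $\nu$ be the unnormalized posterior given all other coordinates. Under the reference law it is independent of coordinate $\ell$. Apply the upper bound of Lemma \ref{lem:step} to $\cF_\ell$ and the lower bound to $\cE_\ell$. The replacement decreases $\val_M$ by at most
\[
\frac{M-1}4\,\eta_\ell\,\E_*\Phi(\nu)\le M\eta_\ell .
\]
Summing over $\ell$ and using \eqref{eq:smooth} at both ends proves the claim.
\end{proof}

\subsection{Poisson observations: proof of Theorem \ref{thm:poi}}

Take $M=\eps/(8\alpha)$. If $M<2$ there is nothing to prove. We split each coordinate into $J$ pieces and let $J\to\infty$, with everything else fixed.

Replace a Poisson count of mean $\mu(1+f)$ by $J$ independent Bernoulli variables of mean $\mu(1+f)/J$. Their sum is sufficient and converges to the Poisson count in total variation. For one such variable $G$, with reference mean $\mu/J$, we have $L=1+f\,(G-\mu/J)/(1-\mu/J)$. Thus $h\le2\alpha$ for large $J$, and
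\[
e^{-\eps}\frac{\mu\rho(f)^2}{J-\mu}\le\chi^-(\rho)\le\chi^+(\rho)\le e^{\eps}\frac{\mu\rho(f)^2}{J-\mu}.
\]
A Gaussian coordinate is equivalent to $J$ independent variables of law $N(\sqrt{\tau\mu/J}f,1)$. For one of these, with reference law $N(0,1)$, a first order expansion of $L$ gives
\[
\chi^\pm(\rho)=\tau\mu\rho(f)^2/J+O(J^{-3/2})
\]
uniformly in $\rho$. Proposition \ref{prop:comp} applies in the two directions, with $\tau=e^{\pm\eps}$ and $\sum\eta_\ell=O(J^{-1/2})$. Letting $J\to\infty$ leaves the term $2\ln(ek)/M$. \qed

\subsection{Bernoulli observations: proof of Theorem \ref{thm:ber}}

Let $m:\Theta\to[-\theta,\theta]$ and $s=(s_1,s_2,s_3)\in[0,1]\times[0,3]\times[0,1]$. The \emph{observation of type $s$} consists of three independent variables with laws
\[
{\rm Bernoulli}\big(p+\sqrt{s_1p(1-p)}\,m\big),\qquad N(\sqrt{s_2}\,m,1),\qquad N(\sqrt{s_3/2}\,m^2,1).
\]
Its reference law is the one with $m=0$. The next lemma is also proved in Section \ref{sec:one}.

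\begin{lemma}[Expansion of the quadratic forms]\label{lem:exp}
Suppose $M\ge2$ and $M\alpha\le1$. Put $A_1=\rho(m)$ and $A_2=\rho(m^2)/\sqrt2$. Then, with absolute implied constants,
\[
\chi^\pm(\rho)=\big(1+O(M\alpha)\big)\big[(s_1+s_2)A_1^2+(2s_1s_2+s_2^2+s_3)A_2^2\big]+O\Big(\frac{\theta^6}{M\alpha}\Big).
\]
If $m$ takes at most two values, then $\chi^\pm(\rho)=(s_1+s_2+O(M\alpha))A_1^2$.
\end{lemma}

Take $M=c_0\eps/\alpha$, where $c_0$ is a small absolute constant. The theorem is trivial if $M<2$. A coordinate of $\cB\otimes\cS$ has type $(1,0,1)$, for which the bracket is $A_1^2+A_2^2$. A coordinate of $\cN(e^{\pm\eps})$ has type $(0,e^{\pm\eps},0)$, for which it is $e^{\pm\eps}A_1^2+e^{\pm2\eps}A_2^2$. For small $c_0$ the factors $e^{\pm\eps}$ absorb the factors $1+O(M\alpha)$. Proposition \ref{prop:comp} therefore applies in both directions with $\eta_\ell=O(\theta^6/(M\alpha))$.

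In the two-valued case, compare type $(1,0,0)$ with type $(0,e^{\pm\eps},0)$. The second part of the lemma allows $\eta_\ell=0$. \qed

\subsection{The two-groups SBM: proof of Theorem \ref{thm:sbm}}

Apply Theorem \ref{thm:ber} with $m_{ij}=\pm\sqrt{\lambda/n}\,x_ix_j$ and $\alpha=\frac{1-r}r\sqrt{\lambda/d}$. We may assume $\alpha\le1/2$, as the bounds are otherwise trivial. Here
\[
N\theta^6/\alpha\le C\sqrt d/n\le C/\sqrt d .
\]
Discarding $\cS$ cannot increase a value, so \eqref{eq:up} follows. If $r=1/2$, each $m_{ij}$ takes two values and \eqref{eq:down} follows too.

For $r<1/2$ we need to remove $\cS$. Write $\cS(\lambda)$ for this experiment. It observes, in standard Gaussian noise, the vector
\begin{equation}\label{eq:z}
z(x)=\Big(\frac{\lambda x_i^2x_j^2}{\sqrt2\,n}\Big)_{i<j},\qquad |z(x)|\le C .
\end{equation}

\begin{lemma}[The squared signal is redundant]\label{lem:red}
Let $r<1/2$, let $\lambda$ be bounded and put $t=n^{-1/8}$. For every experiment $\cE$ on $\cX^n$,
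\[
\delta_k\big(\cE\otimes\cW(t),\cE\otimes\cS(\lambda)\big)\le C\sqrt k\,n^{-1/32}.
\]
\end{lemma}

The proof is in Section \ref{sec:red}. Put $\lambda_1=e^{-\eps/2}\lambda$ and consider the chain
\[
\cW(e^{-\eps}\lambda),\qquad \cG(\lambda_1)\otimes\cS(\lambda_1),\qquad \cG(\lambda_1)\otimes\cW(t),\qquad \cG(\lambda).
\]
The first passage loses at most $C\ln(ek)/(\eps\sqrt d)$ in value, by Theorem \ref{thm:ber}. The second loses at most $C\sqrt k\,n^{-1/32}$, by Lemma \ref{lem:red}.

For the third we may assume $t/\lambda\le\eps/8$, since otherwise \eqref{eq:down} is trivial. We compare type $s=(e^{-\eps/2},t/\lambda,0)$ with type $(1,0,0)$. We have $s_1+s_2\le1-\eps/4$ and $(2s_1s_2+s_2^2)A_2^2\le Ct/n^2$. Take $M=\min(c_0\eps/\alpha,n^{1/16})$, where again $M<2$ is a trivial case. By Lemma \ref{lem:exp}, Proposition \ref{prop:comp} applies with $\eta_\ell=C(t/n^2+\theta^6/(M\alpha))$. The loss is at most
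\[
\frac{2\ln(ek)}M+CMt+\frac C{\sqrt d}\le \frac{C\ln(ek)}{\eps\sqrt d}+\frac{C\ln(ek)}{n^{1/16}} .
\]
Adding the three losses gives \eqref{eq:down}. \qed

\section{The one-edge estimates: proofs of Lemmas \ref{lem:step} and \ref{lem:exp}}\label{sec:one}

\subsection{Proof of Lemma \ref{lem:step}}

Fix the outcome of the observation. Let $u_a=\nu_a(L)-1$ and
\[
\varphi(t)=\Big(\sum_aw_a(1+tu_a)^M\Big)^{1/M},\qquad t\in[0,1].
\]
Then $\varphi(0)=1$ and $\varphi(1)=\Phi(\nu L)/\Phi(\nu)$. Also $\varphi'(0)=\sum_aw_au_a$ has mean zero under the reference law. Differentiate twice and use $u_a(1+tu_b)-u_b(1+tu_a)=u_a-u_b$. This gives
\[
\varphi''(t)=\frac{M-1}2\,\varphi(t)^{1-2M}\sum_{a,b}w_aw_b(1+tu_a)^{M-2}(1+tu_b)^{M-2}(u_a-u_b)^2 .
\]
The numbers $1+tu_a$ and $\varphi(t)$ all lie in $[e^{-h},e^h]$. Hence $\varphi''(t)$ lies between the two quantities
\[
e^{\pm4Mh}\,\frac{M-1}2\sum_{a,b}w_aw_b(u_a-u_b)^2 .
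\]
Insert this in $\varphi(1)=1+\varphi'(0)+\int_0^1(1-t)\varphi''(t)\,dt$ and take $\E_*$. Since $u_a-u_b=(\nu_a-\nu_b)(L)$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:exp}}

Denote the three variables by $G,y,y'$, and put $\xi=(G-p)/\sqrt{p(1-p)}$. Under the reference law $\xi,y,y'$ are independent, centered and of unit variance. We have $|m\xi|\le\alpha\le1/2$ and
\[
L=(1+\sqrt{s_1}\,m\xi)\exp\Big(\sqrt{s_2}\,my-\frac{s_2m^2}2+\sqrt{\frac{s_3}2}\,m^2y'-\frac{s_3m^4}4\Big).
\]
Let $\Omega$ stand for $Ce^{C(|y|+|y'|)}$, where the absolute constant $C$ may change from line to line. Taylor expansion in $m$ yields
\[
L=1+m\psi_1+\frac{m^2}{\sqrt2}\psi_2+O\big(\theta^3(1+|\xi|)\Omega\big),
\]
\[
\psi_1=\sqrt{s_1}\,\xi+\sqrt{s_2}\,y,\qquad \psi_2=\sqrt{2s_1s_2}\,\xi y+s_2\frac{y^2-1}{\sqrt2}+\sqrt{s_3}\,y'.
\]
Thus $\rho(L)=P+R$, with $P=A_1\psi_1+A_2\psi_2$ and $|R|\le\theta^3(1+|\xi|)\Omega$. The variables $\psi_1,\psi_2$ are orthogonal, and $\E_*P^2$ is the bracket in the statement.

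We have $h\le C\alpha(1+|y|+|y'|)$. As $M\alpha\le1$, it follows that $|e^{\pm4Mh}-1|\le M\alpha\,\Omega$. Moreover $\E_*[\psi_i^2\,|\,y,y']\le\Omega\,\E_*\psi_i^2$ for $i=1,2$, so $\E_*[P^2\,|\,y,y']\le\Omega\,\E_*P^2$. Consequently
\[
\E_*[P^2e^{\pm4Mh}]=(1+O(M\alpha))\,\E_*P^2,\qquad \E_*[R^2e^{4Mh}]=O(\theta^6).
\]
No moment of $\xi$ beyond the second was used. The first claim follows from $2|PR|\le M\alpha P^2+R^2/(M\alpha)$.

If $m$ takes two values, then $\rho(L)$ is $A_1$ times the difference quotient of $L$ between them. By the mean value theorem this quotient is $\psi_1+O(\theta(1+|\xi|)\Omega)$. Since $\theta\le\alpha$, the same estimates give the second claim. If $m$ is constant, both sides vanish. \qed

\section{Removing the squared signal: proof of Lemma \ref{lem:red}}\label{sec:red}

Fix a problem of size at most $k$ and let $X\sim\pi$. The letters of $\cX$ satisfy
\begin{equation}\label{eq:quad}
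x^2=1+\gamma x,\qquad \gamma=\frac{1-2r}{\sqrt{r(1-r)}},
\end{equation}
and $\gamma\ne0$ because $r<1/2$. We first show that a weak Gaussian observation removes all large eigenvalues of the posterior covariance. This is in the spirit of the pinning lemma \cite{Montanari}. We then show that $\cS$ is of little use for such a posterior.

\subsection{Small posterior covariance}

Let $t_0=n^{-1/4}$, and let $Y$ be drawn from $\cW(t_0)$, viewed as a symmetric matrix with zero diagonal. Fix $v\in\mathbb R^n$ with $|v|^2=n$ and put $\omega=v\cdot x/n$. We claim that there is an estimator $\hat\omega(Y)$ with
\begin{equation}\label{eq:omega}
\E(\hat\omega-\omega)^2\le Cn^{-1/6}\qquad\text{for every }x\in\cX^n .
\end{equation}
The vector $U=Yv/\sqrt{nt_0}$ is Gaussian, with bounded means $\E U_i=x_i(\omega-x_iv_i/n)$. Its covariance does not depend on $x$ and equals
\[
\Gamma=t_0^{-1}\big(I+vv^{\mathsf T}/n-2\,{\rm diag}(v_i^2)/n\big)\preceq 2t_0^{-1}I .
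\]
Set $T_1=n^{-1}\sum_iv_iU_i$, $T_2=n^{-1}\sum_iv_i(U_i^2-\Gamma_{ii})$ and $\bar v=n^{-1}\sum_iv_i$. By \eqref{eq:quad},
\[
\E T_1=\omega^2+O(1/n),\qquad \E T_2=\omega^2(\bar v+\gamma\omega)+O(1/n).
\]
We have $\Var T_1\le2/(nt_0)$. With $D={\rm diag}(v_i)$,
\[
\Var T_2=n^{-2}\big(2\tr[(D\Gamma)^2]+4|\Gamma^{1/2}D\,\E U|^2\big)\le \frac{C}{nt_0^2}=Cn^{-1/2}.
\]
So $(T_2-\bar vT_1)/\gamma$ estimates $\omega^3$ with mean square error $O(n^{-1/2})$. Its real cube root satisfies \eqref{eq:omega}, since the cube root is H\"older continuous of order $1/3$.

Now take $J=\lfloor n^{1/8}\rfloor$ independent observations from $\cW(t_0)$. Together they are equivalent to $\cW(Jt_0)$, and $Jt_0\le t$. Let $\Sigma_j$ be the posterior covariance of $X$ given $\cE$ and the first $j$ of these observations. Conditionally on these data, $\Sigma_j-\E\Sigma_{j+1}$ is positive semidefinite. Its trace is therefore at least its value on a unit top eigenvector of $\Sigma_j$. Applying \eqref{eq:omega} in that direction to the next observation gives
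\[
\E\tr\Sigma_j-\E\tr\Sigma_{j+1}\ge\E\|\Sigma_j\|_{\rm op}-Cn^{5/6}.
\]
Sum over $j<J$ and use $\tr\Sigma_0\le Cn$. For some deterministic $j<J$ we obtain
\begin{equation}\label{eq:cov}
\E\|\Sigma_j\|_{\rm op}\le Cn^{7/8}.
\end{equation}

\subsection{The gain from $\cS$}

Let $\mu$ be a probability measure on $\cX^n$ with covariance $\Sigma$, and put $\bar z=\mu(z)$. Let $L(x)$ be the likelihood ratio of $N(z(x),I)$ with respect to $N(\bar z,I)$. Then
\[
\E_*(L(x)-1)(L(x')-1)=e^{\kappa(x,x')}-1,\qquad \kappa(x,x')=(z(x)-\bar z)\cdot(z(x')-\bar z).
\]
We have $\sum_ag_a(x)g_a(x')\le k$, and $\kappa$ is bounded by \eqref{eq:z}. Hence
\begin{equation}\label{eq:gainS}
\E_*\max_a\mu(g_aL)-\max_a\mu(g_a)\le\Big(\sum_a\E_*\,\mu\big(g_a(L-1)\big)^2\Big)^{1/2}\le C\sqrt k\,\big(\mu^{\otimes2}(\kappa^2)\big)^{1/4}.
\end{equation}
The kernel $\kappa$ is obtained from $z(x)\cdot z(x')$ by centering in each variable. So $\mu^{\otimes2}(\kappa^2)$ is at most the variance of $z(x)\cdot z(x')$ under $\mu^{\otimes2}$. Moreover
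\begin{equation}\label{eq:zz}
z(x)\cdot z(x')=\frac{\lambda^2}4\Big(\frac1n\sum_ix_i^2x_i'^2\Big)^2+O(1/n).
\end{equation}
By \eqref{eq:quad}, the bounded quantity in parentheses is affine in each of $x$ and $x'$, with gradient of squared norm $O(1/n)$. The Efron--Stein inequality for these two independent variables gives
\[
\mu^{\otimes2}(\kappa^2)\le C\big(\|\Sigma\|_{\rm op}/n+n^{-2}\big).
\]

Apply \eqref{eq:gainS} to the posterior in \eqref{eq:cov} and use Jensen's inequality. Adding $\cS$ to $\cE\otimes\cW(jt_0)$ increases the value by at most $C\sqrt k\,n^{-1/32}$. Therefore
\[
\val(\cE\otimes\cS)\le\val(\cE\otimes\cW(jt_0)\otimes\cS)\le\val(\cE\otimes\cW(t))+C\sqrt k\,n^{-1/32},
\]
which proves the lemma. \qed

\section{Label estimation and detection: proofs of the corollaries}

\subsection{Proof of Corollary \ref{cor:labels}}

We reduce to problems with a bounded number of answers by sampling nodes, as in property testing for dense graphs \cite{GGR}. By uniform approximation and rescaling, we may assume that $F$ is a polynomial with values in $[0,1]$ on confusion matrices. For a probability measure $\mu$ on $\cX^n$ put
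\[
\opt(\mu)=\max_{\hat x}\mu\big(F(T(\hat x,\cdot))\big).
\]
Let $S=(i_1,\dots,i_j)$ consist of $j\le n$ independent uniform indices. Define $\opt_S(\mu)$ in the same way, with $x$ replaced by $(x_{i_1},\dots,x_{i_j})$ and $\hat x\in\{1,\dots,q\}^j$. We claim that, for every integer $R\ge1$ and every $\mu$,
\begin{equation}\label{eq:sample}
|\opt(\mu)-\E_S\opt_S(\mu)|\le C_{F,q}\big(R^{-1/2}+(2^R/j)^{1/2}\big).
\end{equation}

Each entry of $T$ is the inner product of a vector depending on $\hat x$ and a vector depending on $x$, both of norm at most $1$. Taking tensor products and direct sums, we can write $F(T(\hat x,x))=u(\hat x)\cdot\phi(x)$ with $|u|,|\phi|\le C_F$. Let $\hat\mu$ be the empirical measure of $R$ independent samples $x^1,\dots,x^R$ from $\mu$. Then
\[
\E|\opt(\hat\mu)-\opt(\mu)|\le C_F\,\E|\hat\mu(\phi)-\mu(\phi)|\le C_F^2R^{-1/2}.
\]
The same bound holds for $\opt_S$.

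Given the samples, assign to node $i$ the pattern $(x_i^1,\dots,x_i^R)\in\cX^R$. Let $\zeta$ be the total variation distance between the empirical laws of the patterns on $S$ and on all nodes. Then $\E_S\zeta\le(2^R/j)^{1/2}$. A labeling of either index set can be transferred to the other by using the same label proportions within each pattern, up to rounding. This changes each of the $R$ confusion matrices by $O_q(\zeta+2^R/j)$. Hence $|\opt(\hat\mu)-\opt_S(\hat\mu)|\le C_{F,q}(\zeta+2^R/j)$. This proves \eqref{eq:sample}, which is trivial when $2^R>j$.

Apply \eqref{eq:sample} to the posterior. Choosing $R$ and then $j$ large, we see that $\val^F$ is arbitrarily close to an average of values of problems with $q^j$ answers. This holds uniformly over experiments and priors. Theorem \ref{thm:sbm} now gives the two inequalities for each fixed $\eps$, and a diagonal argument provides $\eps_n$. By the minimax theorem, the best worst-case score over a set is the minimum of $\val^F$ over the priors on that set. This gives the last assertion. \qed

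\subsection{Proof of Corollary \ref{cor:det}}

We use the following published facts about $\cW(\lambda)$ with i.i.d.\ bounded, centered labels of unit variance.
\begin{itemize}
\item For $\lambda<\lambda_c$, under pure noise, the log-likelihood ratio converges in law to $N(-\tilde\sigma^2/2,\tilde\sigma^2)$, where $\tilde\sigma^2=\sum_{j\ge2}\lambda^j/(2j)$ \cite{EKJ}.
\item For $\lambda<\lambda_c$, we have $\E[X_1X_2|Y]\to0$ in $L^2$ \cite{LM}.
\item For $\lambda>\lambda_c$, the model is asymptotically singular with respect to pure noise \cite{EKJ}.
\end{itemize}
Apply Theorem \ref{thm:ber} on $\Theta=\cX^n\cup\{0\}$, where $0$ represents the null hypothesis. Let $Y'$ be the observation in $\cS(\lambda_n)$, and let $\tilde\Lambda_n$ be the likelihood ratio of $(G,Y')$. Write $\E_0$ for the null expectation.

Suppose $\lambda<\lambda_c$. When the null hypothesis has prior weight $c/(1+c)$, the Bayes error is $\E_0\min(c,\tilde\Lambda_n)/(1+c)$. By Theorem \ref{thm:ber} it lies, up to $o(1)$, between the Gaussian Bayes errors at SNR $e^{\pm\eps}\lambda$, for any fixed $\eps>0$. Let $n\to\infty$ and then $\eps\to0$. The functions $c\mapsto\E_0\min(c,\tilde\Lambda_n)$ converge. They are concave, and their derivatives are the tail probabilities of $\tilde\Lambda_n$. Hence
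\begin{equation}\label{eq:joint}
\ln\tilde\Lambda_n\Longrightarrow N(-\tilde\sigma^2/2,\tilde\sigma^2).
\end{equation}

We next separate the contribution of $Y'$. Apply \eqref{eq:up} to the problem with answers $a=\pm1$ and gain $\frac12+\frac{r}{2(1-r)}ax_1x_2$. It shows that $\E[X_1X_2|G]\to0$ in $L^1$. So two independent samples $x,x'$ from the posterior $\mu_G$ satisfy $x\cdot x'/n\to0$ in probability. Each sample has the prior as its marginal law, so its empirical mean also tends to zero.

Let $z_1$ be the vector \eqref{eq:z} with every $x_i^2$ replaced by $1$. Let $\Lambda_n'$ be the likelihood ratio of $N(z_1,I)$ with respect to $N(0,I)$. By \eqref{eq:quad} and \eqref{eq:zz}, the bounded variable $(z(x)-z_1)\cdot(z(x')-z_1)$ tends to zero in probability. Bounding the $L^1$ distance by the square root of the $\chi^2$ divergence, conditionally on $G$, gives
\[
\E_0|\tilde\Lambda_n-\Lambda_n\Lambda_n'|\le\Big(\E\,\mu_G^{\otimes2}\big(e^{(z(x)-z_1)\cdot(z(x')-z_1)}\big)-1\Big)^{1/2}\longrightarrow0 .
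\]
Under the null, $\ln\Lambda_n'$ is independent of $\Lambda_n$ and converges to $N(-\lambda^2/8,\lambda^2/4)$. Dividing characteristic functions in \eqref{eq:joint} gives the limit of $\ln\Lambda_n$. Contiguity follows from Le Cam's first lemma. The smallest sum of errors is $\E_0\min(1,\Lambda_n)$, which has the stated limit.

Suppose $\lambda>\lambda_c$. By Theorem \ref{thm:ber}, some test based on $(G,Y')$ has vanishing errors. Run it with $Y'$ replaced by independent pure noise. This changes nothing under the null. Under the alternative, Jensen's inequality shows that the density of the true law with respect to the modified one is at least $\exp(\mu_G(z)\cdot Y'-C)$. The exponent is tight under the modified law. That law is therefore contiguous to the true one, and the error still vanishes. \qed

\section{Limits of the comparison: proofs of Propositions \ref{prop:sharp} and \ref{prop:no}}

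\subsection{Proof of Proposition \ref{prop:sharp}}

(i) Put $N=\lfloor k/2\rfloor$ and $B=\alpha\ln N$, so that $B\to\infty$. Let $x$ be uniform on $\{\pm1\}^N$. Take $f_\ell=\alpha x_\ell$ and $\mu_\ell=\mu=1/(\alpha B^2)$. An answer names one coordinate and guesses its sign, and the gain is $1$ if the guess is right.

In $\cN(\tau)$, all posterior log-odds are simultaneously $O(\alpha\sqrt{\mu\ln N})=O(B^{-1/2})$ with high probability. The value thus tends to $1/2$.

In $\cP$, each count equals $j=\lceil\sqrt B/\alpha\rceil$ with probability at least
\[
e^{-2\mu}\big(\mu/(2j)\big)^j=\exp\big(-O(\sqrt B\ln B/\alpha)\big)\gg1/N .
\]
With high probability some count takes this value. Its posterior log-odds are $j\ln\frac{1+\alpha}{1-\alpha}-2\mu\alpha\to\infty$. The value thus tends to $1$.

(ii) Let $H=(1+\alpha)\ln(1+\alpha)-\alpha=\frac{\alpha^2}2(1-\frac\alpha3+O(\alpha^2))$. For small $\alpha$ we can choose $H<c'<c<e^{-\alpha/4}\alpha^2/2$. Take $\mu_\ell=\mu\to\infty$, $N=\lfloor e^{c\mu}\rfloor$, $\Theta=\{0,\dots,N\}$ and $f_\ell(x)=\alpha\mathbf 1_{\{x=\ell\}}$. We test $x=0$ against a uniform nonzero $x$, with equal prior weights.

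In $\cN(e^{-\alpha/4})$ the shifted mean exceeds $\sqrt{2\ln N}$ by a constant factor. Thresholding the largest coordinate shows that the value tends to $1$.

In $\cP$ the likelihood ratio is, under the null, an average of $N$ i.i.d.\ variables $L_\ell$ of mean one. When $x=\ell$ we have $\mu^{-1}\ln L_\ell\to H$ in probability. So the average of the variables $L_\ell\mathbf 1_{\{L_\ell\le e^{c'\mu}\}}$ has null mean $1-o(1)$ and variance at most $e^{c'\mu}/N\to0$. The likelihood ratio tends to $1$ in $L^1$, and the value tends to $1/2$. \qed

\subsection{Proof of Proposition \ref{prop:no}}

The problem is to name a short list of pairs whose labels agree, or disagree, unusually often. The graph provides such a list and the Gaussian matrix does not.

Take the uniform prior on $\{\pm1\}^n$ and put $\beta=|\Delta|/p$. Fix a set $E_0$ of $Kn$ pairs, and let $u=Knp$. Since $p\ln(1/p)\to0$, we can let the integer $K$ tend to infinity so slowly that $u\ln(1/p)=o(\min(n,\ln k))$. Note that $u\beta^2\sim K\lambda\to\infty$. The answers are the subsets $a\subset E_0$ with $|a|\le2u$, so that $\ln|\cA|=o(\min(n,\ln k))$. The gain is
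\[
g_a(x)=\mathbf 1\Big\{{\rm sign}(\Delta)\sum_{ij\in a}x_ix_j\ge u\beta/2\Big\}.
\]

In the SBM, answer with the set of edges that lie in $E_0$. The variables $G_{ij}x_ix_j$ are pairwise uncorrelated, with mean $\Delta$ and variance at most $p$. The variables $G_{ij}$ are also pairwise uncorrelated, with mean $p$. By Chebyshev's inequality the answer is admissible and has gain $1$ with probability tending to one.

For the Gaussian model, first note that $\max_a\pi(g_a)\le8/(u\beta^2)\to0$, again by Chebyshev's inequality. The posterior is $\mu_y(x)\propto\exp(x^{\mathsf T}Jx/2)$ with $J=\sqrt{\lambda'/n}\,y$. Fix $b$ with $2\sqrt{\lambda'}<b<1/2$, and let $\mathcal K=\{y:\|J\|_{\rm op}\le b\}$. This set is convex, and has probability $1-o(1)$ under pure noise.

We use Theorem 1 of \cite{EKZ}. It states that an Ising measure whose interaction matrix satisfies $0\preceq J'\prec I$ obeys
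\[
(1-\|J'\|_{\rm op})\Var(\varphi)\le\sum_i\E\Var\big(\varphi\,|\,(x_j)_{j\ne i}\big).
\]
On $\mathcal K$ it applies to $\mu_y$ with $J'=J+bI$. Taking $\varphi$ linear, and noting that $\mu_y$ is centered, gives $\mu_y(xx^{\mathsf T})\preceq CI$. For a symmetric matrix $U$ with zero diagonal it then gives
\[
\Var_{\mu_y}\Big(\sum_{i<j}U_{ij}x_ix_j\Big)\le C\mu_y(|Ux|^2)\le C\sum_{i<j}U_{ij}^2 .
\]
The gradient of $y\mapsto\mu_y(g_a)$ has entries $\sqrt{\lambda'/n}\,{\rm Cov}_{\mu_y}(g_a,x_ix_j)$. By the Cauchy--Schwarz inequality its norm is at most $C/\sqrt n$ on $\mathcal K$.

Let $F_a$ be this function composed with the Euclidean projection onto $\mathcal K$. It is $C/\sqrt n$-Lipschitz. The projection commutes with the maps $y_{ij}\mapsto\sigma_i\sigma_jy_{ij}$ for $\sigma\in\{\pm1\}^n$, and these preserve the law of pure noise. Averaging over $\sigma$ shows that $\E_0F_a=\pi(g_a)$. Gaussian concentration now yields
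\[
\E_0\max_aF_a\le\max_a\pi(g_a)+C\sqrt{\ln|\cA|/n}\longrightarrow0 .
\]
Thus $\max_a\mu_Y(g_a)\to0$ in probability under pure noise. The likelihood ratio of $\cW(\lambda')$ has second moment at most $\E\exp(\lambda'(\sum_i\sigma_i)^2/(2n))\le(1-\lambda')^{-1/2}$, with $\sigma$ uniform. So the same convergence holds under the planted law, and $\val(\cW(\lambda'))\to0$.

For the last assertion, choose $\lambda<\lambda'<1/16$. For large $n$, $\cW(\lambda_n)$ can be simulated from $\cW(\lambda')$. \qed

\appendix
\section{From values to imitation}\label{app}

We recall the classical duality argument \cite{LeCam,Torgersen}. Fix a procedure for $\cF$ with output set $\cA$, $|\cA|\le k$, and output laws $Q_x$. The families $(Q'_x)_x$ produced by randomized procedures for $\cE$ form a bounded convex set. Let $\mathcal H$ be the compact convex set of arrays $H\ge0$ with $\sum_x\max_aH(x,a)\le1$. Then
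\[
\max_x\|Q_x-Q'_x\|_{\rm TV}=\max_{H\in\mathcal H}\sum_{x,a}H(x,a)\big(Q_x(a)-Q'_x(a)\big).
\]
Every $H\in\mathcal H$ has the form $\pi(x)g(x,a)$ for a problem of size at most $k$. By the minimax theorem, the infimum of the left side over $Q'$ is at most $\delta_k(\cE,\cF)$.

\begin{thebibliography}{99}\small
\bibitem{Abbe} E. Abbe, Community detection and stochastic block models: recent developments, \emph{J. Mach. Learn. Res.} 18 (2018).
\bibitem{Arimoto} S. Arimoto, Information measures and capacity of order $\alpha$ for discrete memoryless channels, in \emph{Topics in Information Theory}, North-Holland, 1977.
\bibitem{Banerjee} D. Banerjee, Contiguity and non-reconstruction results for planted partition models: the dense case, \emph{Electron. J. Probab.} 23 (2018).
\bibitem{BMNN} J. Banks, C. Moore, J. Neeman, P. Netrapalli, Information-theoretic thresholds for community detection in sparse networks, \emph{COLT}, 2016.
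\bibitem{BCM} J. Barbier, C. L. Chan, N. Macris, Mutual information for the stochastic block model by the adaptive interpolation method, arXiv:1902.07273.
\bibitem{BBH} M. Brennan, G. Bresler, W. Huleihel, Universality of computational lower bounds for submatrix detection, \emph{COLT}, 2019.
\bibitem{BZ} L. D. Brown, C.-H. Zhang, Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2, \emph{Ann. Statist.} 26 (1998).
\bibitem{Buscemi} F. Buscemi, Degradable channels, less noisy channels, and quantum statistical morphisms: an equivalence relation, \emph{Probl. Inf. Transm.} 52 (2016).
\bibitem{DAM} Y. Deshpande, E. Abbe, A. Montanari, Asymptotic mutual information for the two-groups stochastic block model, arXiv:1507.08685.
\bibitem{EKJ} A. El Alaoui, F. Krzakala, M. I. Jordan, Fundamental limits of detection in the spiked Wigner model, \emph{Ann. Statist.} 48 (2020).
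\bibitem{EKZ} R. Eldan, F. Koehler, O. Zeitouni, A spectral condition for spectral gap: fast mixing in high-temperature Ising models, \emph{Probab. Theory Related Fields} 182 (2022).
\bibitem{GGR} O. Goldreich, S. Goldwasser, D. Ron, Property testing and its connection to learning and approximation, \emph{J. ACM} 45 (1998).
\bibitem{GKKZ} A. Guionnet, J. Ko, F. Krzakala, L. Zdeborov\'a, Low-rank matrix estimation with inhomogeneous noise, arXiv:2208.05918.
\bibitem{KM} J. K\"orner, K. Marton, Comparison of two noisy channels, in \emph{Topics in Information Theory}, North-Holland, 1977.
\bibitem{KXZ} F. Krzakala, J. Xu, L. Zdeborov\'a, Mutual information in rank-one matrix estimation, arXiv:1603.08447.
\bibitem{Kunisky} D. Kunisky, Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing, \emph{Ann. Statist.} 53 (2025).
\bibitem{LeCam} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}, Springer, 1986.
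\bibitem{LM} M. Lelarge, L. Miolane, Fundamental limits of symmetric low-rank matrix estimation, \emph{Probab. Theory Related Fields} 173 (2019).
\bibitem{LKZ} T. Lesieur, F. Krzakala, L. Zdeborov\'a, MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel, \emph{Allerton}, 2015.
\bibitem{MP} A. Makur, Y. Polyanskiy, Comparison of channels: criteria for domination by a symmetric channel, \emph{IEEE Trans. Inf. Theory} 64 (2018).
\bibitem{Montanari} A. Montanari, Estimating random variables from random sparse observations, \emph{Eur. Trans. Telecommun.} 19 (2008).
\bibitem{MSS} E. Mossel, A. Sly, Y. Sohn, Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs, \emph{STOC}, 2025.
\bibitem{Nussbaum} M. Nussbaum, Asymptotic equivalence of density estimation and Gaussian white noise, \emph{Ann. Statist.} 24 (1996).
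\bibitem{PW} Y. Polyanskiy, Y. Wu, Application of the information-percolation method to reconstruction problems on graphs, \emph{Math. Stat. Learn.} 2 (2020).
\bibitem{RMV} G. Reeves, V. Mayya, A. Volfovsky, The geometry of community detection via the MMSE matrix, arXiv:1907.02496.
\bibitem{Torgersen} E. Torgersen, \emph{Comparison of Statistical Experiments}, Cambridge University Press, 1991.
\end{thebibliography}
\end{document}
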